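# Tree Search with Recombination for Protein Sequence Optimization: A Sharp Selection Threshold and Small Active Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Protein screens grow a tree of variants from a wild type by mutation and recombination. They keep mutation counts low, use only fit variants as parents, and store few parents at a time. We ask when the best design can still be reached under these restrictions. We answer this for independent Gaussian fitness values, $n$ possible point mutations, a fixed depth $N\ge3$, and a fraction $p$ of variants passing selection. With recombination, there is a sharp threshold at $p_c=(2n^{2N-2})^{-1/(2N-1)}$. Below it, recombination asymptotically at most doubles the tree. Above it, every passing variant is reachable. Three stored parents besides the wild type attain the threshold exponent, and two do not. With $s\ge4$ parents, the threshold is within a factor $1+O(4^{-s})$ of that for unlimited storage. Mutation alone misses the optimum whenever $p$ is polynomially small. We also determine, to leading order, the long-run Bayesian regret that these restrictions force.

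## 1 Introduction

Directed evolution improves a protein by making variants, measuring them, and breeding from the successful ones. Learned models now often decide which variants to make. Qiu et al. (2024) organize this process as a bandit-guided tree search. An active set of sequences produces children by point mutation and pairwise recombination, and high-scoring children become the next parents.

**Practical constraints on the search tree.** Three features of their method restrict where the tree can go. Designs should stay within $N$ mutations of the wild type. Low-scoring sequences are not used as parents. The active set has constant size, because storing the whole history is too expensive.

Their experiments show that recombination and the retention of old nodes both help. Their regret theorem describes the search by a local-improvement condition on a concave objective, in which neither feature appears. This leaves a question about rugged landscapes:

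> How strict can selection be before a shallow tree search loses access to the optimum, and how many parents must it store?

**Our approach.** We make two modeling choices.

1. We study the set of sequences that *some* run of the search can reach. This set determines the best long-run regret over all scoring rules.
2. We take fitness values to be independent. A fit parent then predicts nothing about its children, which isolates the effect of the search operators.

**Results.** We find a sharp threshold, including its constant, at which the reachable set jumps from a vanishing fraction of the passing variants to all of them (Theorem 3.3). Three stored parents are necessary and sufficient to attain its exponent, and a few more nearly attain its constant (Theorem 3.4). We then compute the unavoidable regret with and without recombination (Theorem 3.5).

The transition is driven by recombinants that are *shallower* than their parents. Two leaves that have spent their mutation budget can produce a double mutant, from which a new subtree grows.

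## 2 Related Work

**Protein engineering.** Stemmer (1994) used backcrossing to remove unnecessary mutations. Ren et al. (2022) and Qiu et al. (2024) design searches that favor low mutation counts. Recombination is known to help on specially structured objectives (Jansen and Wegener 2002; Crona 2014).

**Search on random landscapes.** On the full $L$-dimensional hypercube, randomly chosen viable genotypes form a giant mutational cluster at density about $1/L$ (Gavrilets and Gravner 1997; Gravner, Pitman, and Gavrilets 2007). Thresholds for fitness-increasing paths are studied by Hegarty and Martinsson (2014) and Schmiegelt and Krug (2019), and surveyed by Krug and Oros (2023). These results concern mutation alone and have no fixed depth limit. The closest model with recombination is that of Klug, Park, and Krug (2019), who study the robustness of stationary populations on such landscapes. We know of no earlier reachability threshold for depth-limited recombination, with either bounded or unbounded storage.

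**Bandit learning.** Yuan et al. (2022) bound the regret of directed evolution for linear fitness. We use their site-wise recombination operator. Sui et al. (2015) use a reachable set as the benchmark in safe Gaussian process (GP) optimization.

**Proof techniques.** Our threshold comes from a quadratic fixed-point equation, as in two-neighbor bootstrap percolation (Janson et al. 2012). The recursion for bounded storage is Newton's iteration for that equation. Its relation to derivation trees is known from Esparza, Kiefer, and Luttenberger (2010). The trigonometric substitution that solves it is familiar from register counting (Flajolet, Raoult, and Vuillemin 1979). Lemma A.3 is a version of Spencer's (1990) extension theorem.

## 3 Method

### 3.1 Problem Formulation

Sequences have $L$ sites and $q\ge2$ letters, so the wild type has $n=L(q-1)$ point mutations. We identify a sequence with its set of mutations, which lie at distinct sites. The wild type is $\emptyset$, and the search region is
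$$\bar{\mathcal X}=\{x:|x|\le N\}.$$

A *mutant* of $x$ differs from it at one site. It may add, revert or replace a mutation, and it is an *extension* if it adds one. A *recombinant* of $x$ and $y$ agrees at each site with at least one of them. In particular, if $x$ and $y$ mutate disjoint sites, every subset of $x\cup y$ is a recombinant. Mutants and recombinants that lie in $\bar{\mathcal X}$ are called *children*.

Let $F$ be the fitness and $x^\star$ its maximizer on $\bar{\mathcal X}$. A sequence *passes* if it is at least as fit as the wild type. Write $\mathcal P$ for the set of passing sequences.

### 3.2 Meta Algorithm

Algorithm 1 describes the searches we allow. All choices in it are left to the learner.

> **Algorithm 1: Selective tree search with $s$ slots**
>
> Start with $\mathcal A_0=\{\emptyset\}$. For $t=1,\dots,T$:
>
> 1. Query a sequence $x_t$ that is a member of $\mathcal A_{t-1}$ or a child of its members. Observe whether it passes, and observe $F(x_t)$ with independent Gaussian noise.
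> 2. Form $\mathcal A_t$ from $\emptyset$ and at most $s$ other passing sequences. Each must be a member of $\mathcal A_{t-1}$ or a child of its members.

**Definition 3.1.** The *reachable set* $R_s$ consists of the sequences that belong to an active set in some finite run. We write $R_\infty$ for unlimited storage and $R_{\rm mut}$ when recombination is forbidden. For any of these sets $R$, put
$$\Delta(R)=F(x^\star)-\max_{x\in R}F(x).$$
The Bayesian regret is $\operatorname{BayesRGT}(T)=\mathbb E\sum_{t\le T}\big(F(x^\star)-F(x_t)\big)$.

### 3.3 Reachability and Regret Theory under GP Fitness

**Assumption 3.2.** The wild type has fitness $h$, and all other values are independent $\mathcal N(0,1)$ variables. The integers $q\ge2$ and $N\ge3$ are fixed and $L\to\infty$. The passing probability $p=\mathbb P(\mathcal N(0,1)\ge h)$ satisfies $p=n^{-\alpha+o(1)}$ for some $\alpha\in(0,1)$.

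This is the GP with the identity kernel, conditioned on the wild type's fitness. It is also called the House-of-Cards landscape. We write *whp* for "with probability tending to one" and set
$$\mu=np,\qquad a=p\mu^{2N-2}=\frac12\Big(\frac p{p_c}\Big)^{2N-1},\qquad \alpha_c=1-\frac1{2N-1}.$$

**Theorem 3.3 (Sharp threshold).** Under Assumption 3.2:

1. If $\limsup a<1/2$, then whp $x^\star\notin R_\infty$ and
$$(1-o(1))\mu^N\le|R_{\rm mut}|\le|R_\infty|\le2\mu^N.$$
2. If $\liminf a>1/2$, then whp $R_\infty=\mathcal P$.

**Theorem 3.4 (Size of the active set).** Under Assumption 3.2:

1. If $s\ge4$ is fixed and
$$\liminf a>c_s:=\frac1{2\cos^2(\pi/2^{s-2})},$$
then whp $R_s=\mathcal P$.
2. If $\alpha<\alpha_c$, then whp $R_3=\mathcal P$.
3. If $\alpha>1-\frac2{4N-3}$, then whp $x^\star\notin R_2$. This exponent is strictly smaller than $\alpha_c$.

**Theorem 3.5 (Regret).** For each fixed $L$, the searches with reachable set $R$ satisfy
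$$\lim_{T\to\infty}\ \inf_{\text{learners}}\frac{\operatorname{BayesRGT}(T)}T=\mathbb E\Delta(R).$$
Under Assumption 3.2,
$$\mathbb E\Delta(R)=\big(\sqrt N-\sqrt\psi+o(1)\big)\sqrt{2\log n},$$
with $\psi$ as follows.

| Search | Selection | $\psi$ |
|---|---|---|
| Mutation only | $\alpha<1/2$ | $N-\alpha$ |
| Mutation only | $\alpha>1/2$ | $N-(N-1)\alpha$ |
| With recombination, $s\ge3$ | $\alpha<\alpha_c$ | $N$ |
| With recombination, $s\ge1$ | $\alpha>\alpha_c$ | $N-(N-1)\alpha$ |

The separation between these regimes does not require exact independence.

**Corollary 3.6.** Fix $\alpha\ne\alpha_c$. There is $\tau>0$ with the following property. Add any centered GP with variances at most $\tau^2$ to the fitness of the variants, leaving $h$ unchanged. Then whp:

- $\Delta(R_{\rm mut})=\Omega(\sqrt{\log n})$;
- $R_3=\mathcal P$ if $\alpha<\alpha_c$;
- $\Delta(R_\infty)=\Omega(\sqrt{\log n})$ if $\alpha>\alpha_c$.

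Full proofs are in Appendices A–C.

**Origin of the threshold.** The following heuristic explains the constant $1/2$. Extensions alone give about $\mu^N$ leaves, each ending in a new mutation. If $M$ mutations are available, recombination gives about $pM^2/2$ passing double mutants. Each regrows $\mu^{N-2}$ leaves. A tree that has stopped growing should therefore satisfy
$$M=\mu^N+p\mu^{N-2}M^2/2,$$
and this equation has a real solution exactly when $a\le1/2$.

**Price of a small active set.** With $s\ge4$ slots, the required $p$ exceeds $p_c$ by at most the factor $(2c_s)^{1/(2N-1)}$. For $N=5$, the excess is about $8\%$ with four slots, $1.8\%$ with five and $0.4\%$ with six. Two slots lose a power of $n$.

**Synergy between depth and recombination.** For any $\alpha<1$, a large enough constant depth makes the optimum reachable with three slots. Under mutation alone, no constant depth does so. The transition is also large in fitness. For $N=5$, crossing $p_c$ raises the best reachable value from about $54\%$ of the optimum to all of it, measured from the prior mean.

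## 4 Full Algorithm

We now give the construction behind Theorem 3.4(1). It has integer parameters $b$, $K$ and $k$, and maintains a set of *used* sites.

### 4.1 Growing a Subtree

To *expand* a sequence, test all its extensions at unused sites. Retain $b$ passing ones at distinct sites, and mark those sites used.

Certain passing double mutants are designated *founders*. As soon as a founder $X$ is created, we expand it recursively to depth $N$. This gives $m=b^{N-2}$ leaves. The last mutation added to a leaf is a *tip* of $X$. Let $V(X)$ be the set of sites mutated anywhere in this subtree, including the two sites of $X$.

### 4.2 Recombining toward the Root

Founders $X,Y$ are *compatible* if $V(X)\cap V(Y)=\emptyset$. To *cross* them, test the $m^2$ double mutants formed from a tip of $X$ and a tip of $Y$. Each is a recombinant of two leaves. If any passes, one of them becomes a new founder, called an *offspring* of $X$ and $Y$.

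> **Algorithm 2: Staged regrowth**
>
> 1. Expand $\emptyset$, then expand the $b$ retained single mutants. Make the resulting $b^2$ double mutants founders.
> 2. For $j=1,\dots,k-1$, let $\mathcal D_j$ be the founders present at the start of stage $j$. Cross compatible, previously uncrossed pairs with at least one member in $\mathcal D_j$, until none remain. Founders created during the stage take part.
> 3. Halt as soon as there are $K$ founders.

The sequences need not be stored together, since each can be rebuilt from the wild type. Stage $j$ holds one parent while rebuilding the other with $j$ slots, so the construction needs $k$ slots. Two further slots will give all of $\mathcal P$.

## 5 Limitations

We model selection by a fixed cutoff with an exact pass/fail observation, whereas Qiu et al. rank candidates by a learned score. Our results concern reachability and long-run regret. They do not promise a small query budget, which independent fitness values rule out. The depth is fixed, and strongly correlated priors are not covered. For finite $s$, we do not prove that $c_s$ is the best constant, and we do not determine the exact exponent for two slots.

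## 6 Conclusion

On a rugged landscape, a shallow tree search with recombination reaches either very few passing variants or all of them, and the change occurs at an explicit selection level. Storing the full history barely moves this level. Three parents and the wild type already attain its exponent.

## A Theory Details

Throughout, $\eta=1/\log n$ and $R_0=\{\emptyset\}$. Implicit constants may depend on the fixed parameters.

**Lemma A.1 (Holding a parent).** If $k\ge1$, $x\in R_k$ and $y\in R_{k-1}$, then every passing child of $x$ and $y$ lies in $R_k$.

*Proof.* Reach $x$ and empty the other slots. Keep $x$ while reaching $y$ with the remaining $k-1$ slots. Then replace both by the child. ∎

Let $G(x)$ consist of $x$ and all sequences obtained from it by successive passing extensions.

**Lemma A.2 (Regularity).** Whp, there are $\Theta(n^jp)$ passing sequences of each size $1\le j\le N$, and every $x$ with $|x|<N$ has $(1\pm\eta)\mu$ passing extensions. On this event, uniformly in $x$,
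$$|G(x)|\le(1+o(1))\mu^{N-|x|}.$$

*Proof.* There are polynomially many binomial counts, each with mean at least $n^{1-\alpha-o(1)}$. Apply Chernoff's inequality and a union bound, then sum over the levels of $G(x)$. ∎

We often reveal passing indicators adaptively. If each trial examines a previously unrevealed sequence, the outcomes form an initial segment of an i.i.d. Bernoulli sequence. The same holds for any subsequence of trials selected before their outcomes are seen.

A *pattern* is a finite family of sets of symbols, each set having size at most $N$. Symbols are *fixed* or *free*, and every member contains a free symbol. A set $U$ of free symbols *covers* a member if it contains all that member's free symbols. Let $e(U)$ be the number of covered members.

**Lemma A.3 (Patterns).** Suppose $|U|>\alpha e(U)$ for every nonempty $U$. Then whp every assignment of mutations at distinct sites to the fixed symbols extends to the free symbols, still at distinct sites, so that all members pass.

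*Proof.* We use Janson's inequality (Janson, Łuczak, and Ruciński 2000, Chapter 2). Let $Z$ count the sets of a given family that are contained in a binomial random subset. Let $\bar D$ be the sum of the joint containment probabilities over ordered intersecting pairs, including equal pairs. Then $\mathbb P(Z=0)\le\exp(-(\mathbb EZ)^2/(2\bar D))$.

Fix the assignment of the fixed symbols. Split the remaining sites into nearly equal blocks, one for each free symbol. Let $Z$ count the successful assignments that take each free symbol from its own block. Two assignments that agree exactly on $U$ share $e(U)$ sequences. Hence
$$\frac{\bar D}{(\mathbb EZ)^2}=O\Big(\sum_{U\ne\emptyset}n^{-|U|}p^{-e(U)}\Big)=O(n^{-\delta})$$
for some $\delta>0$. A union bound over the polynomially many fixed assignments finishes the proof. ∎

## B Proofs of Theorems 3.3–3.5 and Corollary 3.6

### B.1 Searches That Stall

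**Lemma B.1.** If $\limsup a<1/2$, then whp $|R_\infty|\le2\mu^N$ and $|R_{\rm mut}|\ge(1-o(1))\mu^N$.

**Lemma B.2.** If $a=\sqrt\mu$, then whp $|R_2|=o(n^Np)$.

### B.2 Searches That Reach Everything

Say that $R_k$ *carries all mutations* if the following holds. For every mutation $w$ and every set $S$ of at most $N$ sites other than the site of $w$, some member of $R_k$ contains $w$ and mutates no site of $S$.

**Lemma B.3.** Whp, for every $k$, if $R_k$ carries all mutations then $R_{k+1}=\mathcal P$.

**Lemma B.4.** If $k\ge2$ and $\liminf a>c_{k+2}$, then whp $R_{k+1}$ carries all mutations.

**Lemma B.5.** If $\alpha<\alpha_c$, then whp $R_2$ carries all mutations.

### B.3 Mutation Alone

**Lemma B.6.** Whp, $|R_{\rm mut}|=n^{N-2\alpha+o(1)}$ if $\alpha<1/2$, and $|R_{\rm mut}|=n^{N(1-\alpha)+o(1)}$ if $\alpha>1/2$.

### B.4 Final Bounds

Given $\mathcal P$, all reachable sets are determined, and the values of the passing variants are i.i.d. So $x^\star$ is uniform on $\mathcal P\setminus\{\emptyset\}$, which whp has size $\Theta(n^Np)$. A reachable set of size $o(n^Np)$ therefore misses $x^\star$ whp.

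*Theorem 3.4.* Part 1 follows from Lemma B.4 with $k=s-2$ and Lemma B.3. Part 2 follows from Lemmas B.5 and B.3. The equation $a=\sqrt\mu$ means $p=n^{-1+2/(4N-3)}$, so Lemma B.2 gives $x^\star\notin R_2$ whp at this value of $p$. Raising $h$ shrinks $R_2$ and does not change the fittest variant. This gives part 3.

*Theorem 3.3.* Part 1 follows from Lemma B.1. Part 2 follows from Theorem 3.4(1), since $c_s\to1/2$.

*Theorem 3.5.* Every query either lies in $R$ or is less fit than $\emptyset\in R$. Thus $\operatorname{BayesRGT}(T)\ge T\,\mathbb E\Delta(R)$.

Conversely, a learner can enumerate all reachable active sets by querying their children and restarting from $\{\emptyset\}$. The number of rounds needed is bounded independently of $T$. It can then measure each member of $R$ a total of $\lceil\sqrt T\rceil$ times and commit to the best average. Its regret is at most $T\,\mathbb E\Delta(R)+o(T)$.

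For $t>\alpha$, a passing variant exceeds $\sqrt{2t\log n}$ with conditional probability $n^{\alpha-t+o(1)}$. So if $|R|=n^{r+o(1)}$ with $r>0$, then whp
$$\max_RF=(\sqrt{r+\alpha}+o(1))\sqrt{2\log n}.\tag{1}$$
Apply (1) to $\mathcal P$, for which $r=N-\alpha$, and to the sizes given by Theorems 3.3–3.4 and Lemma B.6. This gives the table in probability. Expectations converge as well, since $0\le\Delta(R)\le F(x^\star)$ and $\mathbb EF(x^\star)^2=O(\log n)$.

*Corollary 3.6.* Take $\varepsilon>0$ small and $\tau^2=\varepsilon^2/(2N)$. By a union bound, whp the added process is everywhere at most $\varepsilon\sqrt{2\log n}$ in absolute value. The new passing set then lies between two passing sets of the original landscape, with exponents $\alpha_\pm=(\sqrt\alpha\pm\varepsilon)^2$. Choose $\varepsilon$ so that both lie in $(0,1)\setminus\{1/2\}$, on the same side of $\alpha_c$ as $\alpha$.

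If $\alpha<\alpha_c$, the patterns in the proofs of Lemmas B.3 and B.5 exist in the smaller set, for every target. So $R_3=\mathcal P$.

For the lower bounds, apply (1) to the reachable set of the larger passing set. In each relevant row of the table, $\psi\le N-\alpha_-$. Hence
$$\Delta\ge\big(\sqrt N-\sqrt{N-\alpha_-}-2\varepsilon-o(1)\big)\sqrt{2\log n},$$
and the coefficient is positive for small $\varepsilon$. ∎

## C Omitted Proofs in Appendix B

### C.1 Proof of Lemma B.1

Start by revealing $R=G(\emptyset)$. While some child $x$ of members of $R$ is unrevealed, reveal it, and call this a *trial*. If it passes, reveal $G(x)$ and add it to $R$ in order of size. Every sequence revealed to pass is added, so the process ends with $R=R_\infty$.

All single mutants and all extensions of members are revealed outside the trials. A trial therefore has size at least two. It is either a recombinant or one of the at most $Nq$ non-extension mutants of some member.

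Put $M=2\mu^N$. Each added sequence has at most one mutation absent from all earlier members. So while $|R|\le M$, at most $M$ mutations occur in $R$. During this time there are at most $M^2/2+NqM$ trials of size two, and $O(M^2)$ larger trials.

Since $pM^2/2=2a\mu^2$, Chebyshev's inequality shows that whp these two kinds of trial have at most $(2a+o(1))\mu^2$ and $O(\mu^2)$ successes, respectively. By Lemma A.2, any step that begins with $|R|\le M$ ends with
$$|R|\le(1+o(1))\Big(\mu^N+(2a+o(1))\mu^2\mu^{N-2}+O(\mu^2\mu^{N-3})\Big)=(1+2a+o(1))\mu^N<M.$$
By induction, $|R_\infty|\le M$.

For the lower bound, expand $\emptyset$ recursively to depth $N$ as in Section 4.1, with $b=\lfloor(1-\eta)\mu\rfloor$. Since $\mu^{2N-1}=an$, only $O(\mu^N)=O(n^{3/5})$ sites are used. Each expansion tests unrevealed sequences. The number of unused sites offering a passing extension is binomial with mean $(1-o(\eta))\mu$. By Chernoff's inequality, whp all expansions succeed, giving $b^N$ distinct leaves. ∎

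### C.2 Proof of Lemma B.2

Here $p=\mu^{5/2-2N}$ and $n=\mu^{2N-3/2}$. Reveal $G_0=G(\emptyset)$. Its members have $O(\mu^N)$ unrevealed mutants and subsets, and $p\mu^N\to0$. So whp all passing mutants and subsets of members of $G_0$ lie in $G_0$.

**A local exploration.** For each double mutant $z$, run a separate exploration. It maintains sets $H_z\subseteq\Lambda_z$, both initially $G(z)$, and performs the following trials until none remain.

- (a) Reveal an unrevealed recombinant $x$ of a member of $H_z$ and a member of $G_0$. If it passes, add $G(x)$ to $\Lambda_z$. If also $|x|\ge3$, add $G(x)$ to $H_z$.
- (b) Reveal an unrevealed child $x$ of members of $\Lambda_z\cup\{\emptyset\}$. If it passes, add $G(x)$ to both sets.

Every sequence revealed to pass lies in $\Lambda_z\cup G_0$. Every member of $\Lambda_z\setminus H_z$ lies in $G(z')\subseteq H_{z'}$ for some passing double mutant $z'$.

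Suppose that so far there have been at most $C\sqrt\mu$ successes of type (a) and fewer than $8N$ of type (b). On the event of Lemma A.2, for fixed $C$ and large $n$,
$$|H_z|\le17N\mu^{N-2},\qquad|\Lambda_z|=O(\mu^{N-3/2}).$$

The number of type (a) trials is then at most $C_0\mu^{2N-2}$, with $C_0$ independent of $C$. That many trials have $C_0\sqrt\mu$ expected successes. With $C=2C_0$, the first limit is exceeded with probability $e^{-\Omega(\sqrt\mu)}$.

The number of type (b) trials is $O(\mu^{2N-3})$, with $O(\mu^{-1/2})$ expected successes. They produce $8N$ successes with probability $O(\mu^{-4N})=o(n^{-2})$. Thus whp $|\Lambda_z|=O(\mu^{N-3/2})$ for all $z$ simultaneously.

**An invariant.** We claim that in every run with two slots, each active set is contained in $\Lambda_z\cup G_0$ for some passing double mutant $z$. This holds initially. Suppose it holds for $\{\emptyset,x,y\}$, where empty slots are filled with $\emptyset$. Up to order, there are three cases.

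- If $x,y\in\Lambda_z$, rule (b) puts all passing children in $\Lambda_z\cup G_0$.
- Suppose $y\in G_0$, and either $x\in\Lambda_z$, or $x\in G_0$ with $|x|\ge2$. Then $x\in H_{z'}$ for a passing double mutant $z'$. Rules (a) and (b) and the property of $G_0$ put $x$, $y$ and all passing children in $\Lambda_{z'}\cup G_0$.
- Otherwise $x,y\in G_0$ have size at most one. Every child then equals, or is a mutant of, one of $\emptyset,x,y$. So passing children lie in $G_0$.

This proves the claim. There are $O(n^2p)$ passing double mutants, so
$$|R_2|=O(\mu^N+n^2p\,\mu^{N-3/2})=o(n^Np),$$
because $\mu^{N-3/2}=o(n)$ and $N\ge3$. ∎

### C.3 Proof of Lemma B.3

Fix a target size $j\le N$ and a large constant $\ell$. Take free symbols $u_1,\dots,u_\ell$, followed by fixed symbols $u_{\ell+1},\dots,u_{\ell+j}$ that represent the target. Define windows
$$E_t=\{u_i:\max(1,t-j+1)\le i\le t\}.$$
The pattern consists of $E_1,\dots,E_{\ell+j-1}$, and $E_{\ell+j}$ is the target.

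Suppose $U$ omits a free symbol $u_g$. Assign each covered window to the left of $u_g$ to its last symbol, and each covered window to the right to its first symbol. This is an injection into $U$, so $e(U)\le|U|$. If $U$ contains all free symbols, then $\alpha e(U)=\alpha(\ell+j-1)<\ell$ for large $\ell$. By Lemma A.3, whp passing windows exist for every target.

Suppose now that $R_k$ carries all mutations and the target passes. Start from $E_0=\emptyset$. Given $E_{t-1}\in R_{k+1}$, choose $y\in R_k$ that contains $u_t$ and avoids the sites of $E_{t-1}$. Then $E_t\subseteq E_{t-1}\cup y$ is a passing recombinant, and it lies in $R_{k+1}$ by Lemma A.1. Induction reaches the target. ∎

### C.4 Proof of Lemma B.4

Choose $a'$ with $c_{k+2}<a'<\liminf a$, and define $p_1$ by $p_1(np_1)^{2N-2}=a'$. Put $p_2=\varepsilon p_1$, where the constant $\varepsilon>0$ is small enough that $p_1+p_2\le p$. We may couple $\mathcal P$ so that it contains two independent random sets of densities $p_1$ and $p_2$.

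Run Algorithm 2 on the first set, with
$$b=\lfloor(1-\eta)np_1\rfloor,\qquad K=\lceil b^{N+1/2}\rceil.$$
Then $n=\Theta(b^{2N-1})$ and $p_1=\Theta(b^{2-2N})$. By Lemma A.1 and induction, $\mathcal D_j\subseteq R_j$, and all constructed sequences lie in $R_k$.

**Step 1: no sequence is tested twice.** A sequence tested in an expansion has exactly one unused site. That site was unused at all earlier times. So any earlier test of the same sequence would have come from expanding the same parent, and each parent is expanded only once.

A double mutant tested in a cross determines the crossed pair, since all tips lie at different sites. It was not tested in an expansion, since no tip is one of the first $b$ single mutants.

At most $O(Km)=O(n/\sqrt b)$ sites are used. As in C.1, whp all expansions succeed. Crosses succeed independently with probability
$$\sigma=1-(1-p_1)^{m^2}=(a'+o(1))b^{-2}.$$
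By Chernoff's inequality and union bounds, the following hold whp.

- For every $E\le K^2$, the first $E$ crosses have at least $(1-\eta)\sigma E-\eta b^2$ successes. For each $E$, the failure probability is at most $e^{-\eta^3b^2/2}$.
- For each founder and each $D\in[b^2,K]$, at most $D/b$ of its first $D$ crosses succeed. Each failure probability is at most $e^{-b}$.

**Step 2: most pairs are compatible.** Consider a time when there are $D\ge b^2$ founders. Each has been crossed fewer than $D$ times, so it has at most $D/b$ offspring.

The site of one of the first single mutants lies in $b\le D/b$ of the sets $V(X)$. Any other site lies only in the set of the founder that introduced it, and possibly in those of its offspring. So every site lies in at most $2D/b$ of these sets.

If $V(Y)$ meets $V(X)$, then either it contains one of the two sites of $X$, or $Y$ is an offspring of $X$. Each founder is therefore incompatible with at most $5D/b$ founders.

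**Step 3: the algorithm creates $K$ founders.** Suppose instead that all $k-1$ stages finish. Put $D_0=0$, $D_j=|\mathcal D_j|$ for $1\le j<k$, and let $D_k$ be the final number of founders. By Step 2, the number of crosses made by the end of stage $j$ is at least
$$D_jD_{j+1}-\frac{D_j^2+D_j}2-\frac{5D_jD_{j+1}}b\ \ge\ \Big(1-\frac{12}b\Big)\Big(D_jD_{j+1}-\frac{D_j^2}2\Big).$$

Set $\kappa=(1-\eta)(1-12/b)\sigma$, $\xi_j=\kappa D_j$ and $\hat a=\kappa(1-\eta)b^2$, so that $\hat a\to a'$. Step 1 gives
$$\xi_{j+1}\ge\hat a+\xi_j\xi_{j+1}-\xi_j^2/2\qquad(0\le j<k),$$
where the case $j=0$ follows from $D_1=b^2$.

Write $y_j=1-\xi_j$ and $\hat a=1/(2\cos^2\theta)$ with $\theta\in(0,\pi/2)$. The inequality becomes
$$2y_jy_{j+1}\le y_j^2-\tan^2\theta.\tag{2}$$
Since $y_{j+1}\le y_j$, a value $y_j\le0$ would make the left side at least $2y_j^2$, contradicting (2). Hence $y_j>0$ for all $j<k$.

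Define $\theta_j\in(0,\pi)$ by $y_j=\tan\theta\cot\theta_j$. Then $\theta_0=\theta$, and $\theta_j<\pi/2$ for $j<k$. Inequality (2) reads $\cot\theta_{j+1}\le\cot2\theta_j$, so $\theta_{j+1}\ge2\theta_j$. It follows that $2^{k-1}\theta<\pi/2$, that is, $\hat a<c_{k+2}$. This contradicts $\hat a\to a'$.

**Step 4: all mutations are carried.** Fix $w$ and $S$. Discard the $O(K/b)$ founders $X$ for which $V(X)$ meets $S$ or contains the site of $w$. By Step 2, the remaining founders form $\Omega(K^2)$ compatible pairs. These give $\Omega(K^2m^2)$ distinct pairs of tips $\{u,v\}$.

For each such pair, both $\{u,v\}$ and $\{u,v,w\}$ lie in the second random set with probability $p_2^2$, independently across pairs. The probability that no pair succeeds is at most
$$\exp\big(-\Omega(K^2m^2p_2^2)\big)=e^{-\Omega(b)}.$$
For a successful pair, $\{u,v\}$ is a passing recombinant of two leaves in $R_k$. So $\{u,v,w\}\in R_{k+1}$ by Lemma A.1. A union bound over the $O(n^{N+1})$ choices of $(w,S)$ finishes the proof. ∎

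### C.5 Proof of Lemma B.5

A *chain over* a set $Z$ is the family of sets obtained by adding new symbols to $Z$ one at a time, until the size is $N$. Its last added symbol is its *tip*.

Fix a large constant $\ell$. Let $C_0$ be a chain over $\emptyset$. For $t=1,\dots,\ell$, let $B_t$ be a chain over $\emptyset$, put
$$Z_t=\{\text{tip of }C_{t-1},\ \text{tip of }B_t\},$$
and let $C_t$ be a chain over $Z_t$. The pattern consists of all chain members and all the sets $Z_t$. The tip of $C_\ell$ is fixed to be $w$, and the other symbols are free. Further fixed symbols, belonging to no member, reserve the sites of $S$.

If all members pass, Lemma A.1 gives $B_t\subseteq R_1$ and, inductively, $C_t\subseteq R_2$. The largest member $E^*$ of $C_\ell$ then contains $w$ and avoids $S$. It remains to check the hypothesis of Lemma A.3.

Fix $U\ne\emptyset$. Call a chain *complete* if its largest member is covered. Assign each covered chain member other than $E^*$ to the symbol it adds. This leaves the tips of incomplete chains unassigned. If $Z_t$ is covered and one of $C_{t-1},B_t$ is incomplete, assign $Z_t$ to the tip of such a chain. These assignments form an injection into $U$.

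Let $r$ count the covered sets $Z_t$ that are still unassigned. For each of them, $C_{t-1}$ and $B_t$ are complete and add at least $2N-2$ symbols of $U$. These groups of symbols are disjoint, so $r\le|U|/(2N-2)$. If $E^*$ is not covered, we obtain
$$e(U)\le|U|+\frac{|U|}{2N-2}=\frac{|U|}{\alpha_c}.\tag{3}$$

Suppose next that $E^*$ is covered and some $C_{t-1}$ is incomplete. Take the largest such $t$. Then $C_t$ is complete, so $Z_t$ is covered.

- If $B_t$ is incomplete, one of the two tips in $Z_t$ is still unassigned. Assign $E^*$ to it.
- If $B_t$ is complete, take its $N$ symbols, the tip of $C_{t-1}$, and the $N-3$ free symbols added by $C_\ell$. They form one more disjoint group of $2N-2$ symbols of $U$. Hence $r+1\le|U|/(2N-2)$.

In both cases (3) holds.

Finally, if every $C_t$ is complete, then $|U|\ge\ell$ and $e(U)\le|U|/\alpha_c+1$. Since $\alpha<\alpha_c$, a large enough $\ell$ gives $\alpha e(U)<|U|$ in every case. ∎

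### C.6 Proof of Lemma B.6

**The case $\alpha>1/2$.** Every member of $R_{\rm mut}$ ends a self-avoiding mutational path of passing sequences from $\emptyset$. A path with $d$ non-extension steps has at most $N+d$ extensions. An extension can be chosen in at most $n$ ways, and any other step in at most $Nq$ ways. Since $\mu p\to0$,
$$\mathbb E|R_{\rm mut}|\le\sum_{d\ge0}\sum_{i\le N+d}2^{i+d}\mu^i(Nqp)^d=O(\mu^N)\sum_{d\ge0}(4Nq\mu p)^d=O(\mu^N).$$
Markov's inequality gives the upper bound. By Lemma A.2, there are $(1-o(1))\mu^N$ paths of $N$ passing extensions from $\emptyset$. At most $N!$ of them share an endpoint, which gives the lower bound.

**The case $\alpha<1/2$.** A reachable sequence of size $N$ must pass, and so must one of its at most $Nq$ mutants in $\bar{\mathcal X}$. Hence
$$\mathbb E|R_{\rm mut}|=O(n^{N-1}p+n^Np^2)=O(n^Np^2),$$
and Markov's inequality gives the upper bound.

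For the lower bound, take $\ell$ free symbols followed by $N-1$ fixed symbols that represent a target. Form the windows of lengths $N-1$ and $N$ as in C.3. They make up a path of single mutations from $\emptyset$ to the target. Let the pattern consist of all these windows except the target.

Applying the assignment of C.3 to each length gives $e(U)\le2|U|$ when $U$ omits a free symbol. Otherwise $e(U)\le2(\ell+N)$. Since $2\alpha<1$, Lemma A.3 applies for large $\ell$. So whp $R_{\rm mut}$ contains every passing sequence of size $N-1$, together with its passing extensions. By Lemma A.2, these number $\Omega(n^{N-1}p\mu)=\Omega(n^Np^2)$, because each extension is counted at most $N$ times. ∎
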